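\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\DeclareMathOperator{\Arw}{Arw}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A Short Proof of the SOCO--SDO Correspondence]
{A Short Proof of the Correspondence between Second-order Conic Problems
and Their Semidefinite Representations}
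\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\noindent\textbf{Abstract.}
A second-order conic optimization (SOCO) problem has two standard semidefinite
optimization (SDO) representations, according to whether its dual or its primal
variable becomes an arrow-head matrix. Sampourmahani, Mohammadisiahroudi, and
Terlaky gave solution mappings for both. These mappings preserve feasibility and
objective values, and those of maximum rank preserve maximal complementarity. We
give a short proof of these results for any number of cones. It rests on one
rational formula, a rank-one matrix plus a multiple of the identity, whose
feasibility and rank can be read off. The same formula yields maximal
complementarity without a case analysis.

\noindent\textbf{Keywords.}
Second-order conic optimization; Semidefinite optimization; Arrow-head matrix;
Maximal complementarity; Optimal partition.

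\noindent\textbf{2020 Mathematics Subject Classification.} 90C22, 90C25.
\par}

\section{Introduction}

A vector lies in the Lorentz cone exactly when its arrow-head matrix is positive
semidefinite. This turns second-order conic optimization (SOCO) into semidefinite
optimization (SDO), but it accounts for only one member of a primal-dual pair. In
the other member, a vector $z=(z_1;z_{2:n})$ is represented by a positive
semidefinite matrix whose trace is $z_1$ and whose first row has off-diagonal part
$z_{2:n}^T/2$. We call such a matrix a \emph{lift} of $z$. The work lies in showing
that lifts exist and in finding how large their rank can be.

Sim and Zhao \cite{SZ} constructed a lift using nested square roots. Bonnans and
Ram\'irez \cite{BR} worked with the adjoint of the arrow-head map and obtained
lifts abstractly, from the closedness of a linear image of the semidefinite cone.
Their comparison of index partitions was refined by Ram\'irez and Roshchina
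\cite{RR}. Related studies concern strict complementarity \cite{CT} and tangent
cones, normal cones, and optimality systems \cite{ZTC}. Sampourmahani,
Mohammadisiahroudi, and Terlaky \cite{SMT} represented SOCO over a single
semidefinite cone, starting from either side. Their main result is that the
resulting solution mappings are admissible \cite[Theorems 3.1, 3.8, 4.1, 4.6]{SMT}.
They also determined the maximum ranks and showed that mappings of maximum rank
preserve maximal complementarity \cite[Theorems 5.2, 5.3]{SMT}.

We reprove these results from the observation that, for $z\neq0$ in the Lorentz
cone,
\begin{equation}\label{eq:lift}
 \Lambda(z)=\frac{1}{2z_1}\Big(zz^T+\frac dn\,I\Big),
 \qquad d=z_1^2-\|z_{2:n}\|^2,
\end{equation}
is a lift of $z$. This matrix is visibly positive definite in the interior of the
cone and of rank one on its boundary. It replaces the radicals of \cite{SZ}, the
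closedness and cone duality argument of \cite{BR}, and the perturbation algorithm
of \cite[Appendix B]{SMT}. One more use of it replaces the six-case eigenvalue
analysis of \cite[Section 5]{SMT}. The use of the adjoint is taken from \cite{BR};
our contribution is \eqref{eq:lift} and the resulting proof. Besides elementary
linear algebra, we use only a textbook description of relative interiors, and
only in Section~\ref{sec:partition}.

Our notation is as follows. The Lorentz cone is
$\Lc^k=\{z\in\R^k:z_1\ge\|z_{2:k}\|\}$, with $\Lc^1=\R_+$. Superscripts index
blocks, semicolons stack columns, $e_j$ is the $j$th unit vector, and $\R z$ is
the span of $z$. Symmetric matrices carry the inner product $\Tr(PQ)$, and
$P\succeq0$ means that $P$ is symmetric positive semidefinite.

Section~\ref{sec:prelim} fixes the definitions. Sections~\ref{sec:dual}
and~\ref{sec:primal} treat the two representations, Section~\ref{sec:partition}
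treats the optimal partition, and Section~\ref{sec:conclusion} concludes. The two
substitutions that complete the admissibility proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $\Lc=\Lc^{n_1}\times\dots\times\Lc^{n_r}$ and $n=n_1+\dots+n_r$, and let
$A\in\R^{m\times n}$ have rows $a_1^T,\dots,a_m^T$. The SOCO pair is
\begin{equation}\label{eq:soco}
 \min\{c^Tx: Ax=b,\ x\in\Lc\},\qquad
 \max\{b^Ty: A^Ty+s=c,\ s\in\Lc\}.
\end{equation}
For symmetric matrices $C,A_1,\dots,A_m$, the SDO pair is
\begin{equation}\label{eq:sdo}
\begin{aligned}
 &\min\{\Tr(CX):\Tr(A_jX)=b_j\ (j=1,\dots,m),\ X\succeq0\},\\
 &\max\{b^Ty:\textstyle\sum_j y_jA_j+S=C,\ S\succeq0\}.
\end{aligned}
\end{equation}
We assume no constraint qualification.

\begin{definition}
A primal-dual optimal solution of either pair is \emph{maximally complementary}
if its primal and dual parts lie in the relative interiors of the respective
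optimal sets.
\end{definition}

We use two elementary facts about matrices $P,Q\succeq0$:
\begin{gather}
 \Tr(PQ)\ge0,\ \text{ with equality if and only if } PQ=0;\label{eq:trace}\\
 P-\varepsilon Q\succeq0\text{ for some }\varepsilon>0
 \iff \range Q\subseteq\range P.\label{eq:dom}
\end{gather}
The first holds because $\Tr(PQ)=\|P^{1/2}Q^{1/2}\|_F^2$. For the second,
$P\succeq\varepsilon Q$ forces $\ker P\subseteq\ker Q$, and conversely $P$ is
positive definite on its range.

For a single cone, and $Z$ symmetric, put
\[
 \Arw(z)=\begin{pmatrix}z_1&z_{2:n}^T\\ z_{2:n}&z_1I\end{pmatrix},
 \qquad
 \Phi(Z)=(\Tr Z;\,2Z_{12};\dots;2Z_{1n}).
\]
For several cones, $\Arw(z)$ is block diagonal with blocks $\Arw(z^i)$, and
$\Phi(Z)$ stacks the images of the diagonal blocks of $Z$. Expanding the trace
shows that the two maps are adjoint:
\begin{equation}\label{eq:adj}
 \Tr(\Arw(z)Z)=z^T\Phi(Z).
\end{equation}
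The Jordan product is $x\circ s=\Arw(x)s=\Arw(s)x$. Complementarity means
$x\circ s=0$ in SOCO and $XS=0$ in SDO.

The spectrum of an arrow-head matrix is well known \cite{AG}. In a block of
dimension at least two, write $z=(z_1;\sigma u)$ with $\sigma\ge0$ and $\|u\|=1$.
Then
\begin{equation}\label{eq:eig}
 \Arw(z)(1;\pm u)=(z_1\pm\sigma)(1;\pm u),\qquad
 \Arw(z)(0;v)=z_1(0;v)\quad\text{for }v\perp u.
\end{equation}
These eigenvectors span the space. Since one-dimensional blocks are trivial, for
any number of cones we have
\begin{equation}\label{eq:arw}
 \Arw(z)\succeq0\iff z\in\Lc.
\end{equation}

\begin{definition}
A \emph{lift} of $z\in\R^n$ is a matrix $Z\succeq0$ with $\Phi(Z)=z$. It need not
be block diagonal.
\end{definition}

For comparison with \eqref{eq:lift}, the lift of Sim and Zhao \cite{SZ} for one
cone is
\[
 \begin{pmatrix}
 \theta/4& z_{2:n}^T/2\\[2pt]
 z_{2:n}/2&\frac{z_1-\sigma}{2(n-1)}I+\frac1\theta z_{2:n}z_{2:n}^T
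 \end{pmatrix},
 \qquad \theta=z_1+\sigma+\sqrt{(z_1+\sigma)^2-4\sigma^2},
\]
where $\sigma=\|z_{2:n}\|$. It, too, is a rank-one matrix plus a diagonal one.
With its diagonal part prescribed, the trace condition is a quadratic equation
for $\theta$. We instead prescribe the rank-one part, which makes the trace
condition linear.

\begin{definition}[{\cite[Definition 2.4]{SMT}}]
A point-to-set mapping $\Mc$ is \emph{admissible} if it sends each feasible
primal-dual SOCO solution to a nonempty set of feasible SDO solutions, its
inverse sends each feasible SDO solution to a feasible SOCO solution, and the
primal and dual objective values are preserved.
\end{definition}

\section{From SOCO to SDO: The Dual Side}\label{sec:dual}

\subsection{Representation and Solution Mapping}
The dual side representation of \eqref{eq:soco} is the pair \eqref{eq:sdo} with
\[
 C=\Arw(c),\qquad A_j=\Arw(a_j),\quad j=1,\dots,m.
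\]

\begin{theorem}[{\cite[Theorems 3.1, 3.8]{SMT}}]\label{th:dual}
The mapping
\[
 \Mc(x,y,s)=\{(X,y,\Arw(s)): X\text{ is a lift of }x\}
\]
is admissible, with inverse $\Mc^{-1}(X,y,S)=(\Phi(X),y,\Arw^{-1}(S))$. The primal
correspondence and the dual correspondence each hold whether or not the other
problem is feasible.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:dual}, which uses the lifts constructed below.
\end{proof}

\begin{corollary}\label{cor:opt}
Corresponding problems have the same optimal value, and a feasible solution is
optimal if and only if any one of its images is. Corresponding solutions satisfy
$\Tr(XS)=x^Ts$, and $XS=0$ if and only if $x\circ s=0$.
\end{corollary}

The corollary is also proved in Appendix~\ref{app:dual}.

\subsection{Maximum Rank Mapping}
Consider first a single cone. For $z\in\Lc^n$, define $\Lambda(z)$ by
\eqref{eq:lift}, with $\Lambda(0)=0$, and put
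\[
 V(z)=\begin{cases}
 \R^n&\text{if $z$ is in the interior of $\Lc^n$},\\
 \R z&\text{if $z$ is on its boundary}.
 \end{cases}
\]

\begin{theorem}\label{th:lift}
\leavevmode
\begin{enumerate}
\item[(a)] If $z\in\Lc$, then $\Lambda(z)$ is a lift of $z$ with range $V(z)$.
\item[(b)] If $Z$ is a lift of $z\in\R^n$, then $z\in\Lc$ and
$\range Z\subseteq V(z)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $n=1$ is trivial. So is the case $z=0$, because a positive semidefinite
matrix of trace zero vanishes. Assume $n\ge2$ and $z\ne0$.

(a) Here $z_1>0$ and $d\ge0$, with $d>0$ exactly in the interior. Hence
$\Lambda(z)\succeq0$ and its range is $V(z)$. Its trace is
$(\|z\|^2+d)/(2z_1)=z_1$, and for $j\ge2$ its $(1,j)$ entry is $z_j/2$.

(b) Write $z=(z_1;\sigma u)$ with $\sigma\ge0$ and $\|u\|=1$. By \eqref{eq:eig},
the matrix $G=\Arw(1;-u)$ is positive semidefinite with kernel $\R(1;u)$. By
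\eqref{eq:adj} and \eqref{eq:trace},
\[
 z_1-\sigma=\Tr(GZ)\ge0,
\]
so $z\in\Lc$. If the inequality is strict, then $V(z)=\R^n$. Otherwise $GZ=0$,
and so $\range Z\subseteq\R(1;u)=\R z$.
\end{proof}

\begin{remark}
Since $\Phi(zz^T)=z\circ z$ and $\Phi(I/n)=e_1$, the calculation in (a) is the
characteristic equation $z\circ z-2z_1z+de_1=0$ of the Jordan algebra of the
Lorentz cone \cite{AG}.
\end{remark}

\subsection{Lower Rank Mappings}
The lifts of smaller rank discussed in \cite{SMT} are not needed for our
argument, but they are easily recovered. The calculation of $\Phi(\Lambda(z))$
uses only that $I/n$ is diagonal with trace one. For interior $z$ and
$2\le k\le n$, replace it by $\frac1{k-1}\sum_{j=2}^ke_je_j^T$. The range of the
resulting lift is spanned by $z,e_2,\dots,e_k$, so its rank is $k$.

For rank one, take any nonzero $z\in\Lc^n$ and put $v=z+\sqrt d\,e_1$. Then
$\|v\|^2=2v_1z_1$, so $vv^T/(2v_1)$ is a lift of $z$. This is the matrix of
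\cite[Theorem 3.5]{SMT}.

\subsection{Extension to Multiple Cones}
For $z=(z^1;\dots;z^r)\in\Lc$, set
\[
 \Lambda(z)=\diag(\Lambda(z^1),\dots,\Lambda(z^r)),\qquad
 V(z)=V(z^1)\times\dots\times V(z^r).
\]

\begin{corollary}\label{cor:multi}
Theorem~\ref{th:lift} holds for any number of cones. In particular, the largest
rank of a lift of $z\in\Lc$ is $\rho(z)=\dim V(z)$. Block $i$ contributes $n_i$,
$1$, or $0$ to this rank according as $z^i$ is an interior point, a nonzero
boundary point, or zero.
\end{corollary}

\begin{proof}
Part (a) holds block by block. In (b), the $i$th diagonal block of $Z$ is a lift
of $z^i$, so $z\in\Lc$. If $v$ is supported on block $i$ and $v^i\perp V(z^i)$,
then $v^TZv=0$ and hence $Zv=0$. Such vectors span $V(z)^\perp$, so
$\range Z\subseteq V(z)$.
\end{proof}

From now on we use Theorem~\ref{th:lift} in this generality.

\section{From SOCO to SDO: The Primal Side}\label{sec:primal}

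In the second representation, linear equations force $X$ to equal $\Arw(x)$ for
some $x$. Following \cite{SMT}, let $E_1,\dots,E_q$ be the matrices
\begin{itemize}
\item $e_he_l^T+e_le_h^T$, for each position $(h,l)$ with $h<l$ outside the block
arrow-head pattern;
\item $e_fe_f^T-e_le_l^T$, where $f$ is the first index of a block and $l>f$ lies
in that block.
\end{itemize}
The equations $\Tr(E_kX)=0$, $k=1,\dots,q$, say precisely that $X$ is in the image
of $\Arw$. Each $E_k$ has a nonzero entry where all the others vanish. Thus the
$E_k$ form a basis of the orthogonal complement of that image, which is
$\ker\Phi$ by \eqref{eq:adj}.

Let $W$ be the diagonal matrix whose $i$th block is $\diag(n_i,2,\dots,2)$, so
that $\Phi(\Arw(z))=Wz$. The data $C=\Arw(W^{-1}c)$ and $A_j=\Arw(W^{-1}a_j)$
then satisfy
\begin{equation}\label{eq:data}
 \Phi(C)=c,\qquad\Phi(A_j)=a_j.
\end{equation}
The primal side representation is
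\begin{equation}\label{eq:sdoP}
\begin{aligned}
 &\min\{\Tr(CX):\Tr(A_jX)=b_j,\ \Tr(E_kX)=0\text{ for all }j,k,\ X\succeq0\},\\
 &\max\{b^Ty:\textstyle\sum_jy_jA_j+\sum_kw_kE_k+S=C,\ S\succeq0\}.
\end{aligned}
\end{equation}

\begin{theorem}[{\cite[Theorems 4.1, 4.6]{SMT}}]\label{th:primal}
For every lift $S$ of $s$ there is a unique $w$ with
$S=\Arw(W^{-1}s)-\sum_kw_kE_k$. With this $w$, the mapping
\[
 \Mc(x,y,s)=\{(\Arw(x),y,w,S):S\text{ is a lift of }s\}
\]
is admissible, with inverse $\Mc^{-1}(X,y,w,S)=(\Arw^{-1}(X),y,\Phi(S))$. The
primal and dual correspondences again hold separately, and
Corollary~\ref{cor:opt} remains valid.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:primal}.
\end{proof}

The rank statements of Section~\ref{sec:dual} concern lifts alone, so they apply
to $S$ without change.

\section{Transferring the Optimal Partition}\label{sec:partition}

In each representation, one of $x,s$ is replaced by its arrow-head matrix and the
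other by a lift. We can therefore treat both representations at once.

\begin{definition}
A \emph{proper map} is a single-valued selection of $\Mc$ that always chooses a
lift of maximum rank. By Theorem~\ref{th:lift}, a lift of $z$ has maximum rank
exactly when its range is $V(z)$.
\end{definition}

The next theorem contains \cite[Theorems 5.2, 5.3]{SMT} and their converse.

\begin{theorem}\label{th:max}
In either representation, an image of an optimal solution $(x,y,s)$ is maximally
complementary if and only if $(x,y,s)$ is maximally complementary and the chosen
lift has maximum rank. In particular, every proper map preserves maximal
complementarity.
\end{theorem}

\begin{proof}
A point $p$ of a convex set $F$ is in its relative interior if and only if, for
each $p'\in F$, there is $\mu>1$ with $\mu p+(1-\mu)p'\in F$
\cite[Theorem 6.4]{Roc}. For $z,z'$ in a convex cone, say that $z$
\emph{dominates} $z'$ if $z-\varepsilon z'$ is in the cone for some, and hence
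for all sufficiently small, $\varepsilon>0$. Each of our optimal sets is given by
linear equations and one conic constraint. Taking $\varepsilon=1-1/\mu$, we see
that an optimal solution is in the relative interior exactly when its conic
variable dominates that of every optimal solution.

For the variable replaced by its arrow-head matrix, this condition is the same in
SOCO and in SDO, by \eqref{eq:arw}. Let $z$ be the other variable and $Z$ its
chosen lift. On that side, the optimal matrices are exactly the lifts of the
optimal vectors, by Theorems~\ref{th:dual} and~\ref{th:primal}.

Suppose that $z$ dominates every optimal vector and that $\range Z=V(z)$. Let
$Z'$ be a lift of an optimal $z'$, and choose $\varepsilon>0$ with
$z-\varepsilon z'\in\Lc$. Then
\[
 Y=\varepsilon Z'+\Lambda(z-\varepsilon z')
\]
is a lift of $z$. By \eqref{eq:dom} and Theorem~\ref{th:lift}(b),
$\range Z'\subseteq\range Y\subseteq V(z)=\range Z$. Thus $Z$ dominates $Z'$.

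Conversely, suppose that $Z$ dominates every optimal matrix. For each optimal
$z'$ there is $\varepsilon>0$ with $Z-\varepsilon\Lambda(z')\succeq0$. Applying
$\Phi$ gives $z-\varepsilon z'\in\Lc$, so $z$ dominates $z'$. The choice $z'=z$
gives $V(z)\subseteq\range Z$, so $Z$ has maximum rank.
\end{proof}

\begin{remark}
The rank in question is that of the whole lift. For example, take
$\Lc=\Lc^1\times\Lc^1$ with constraints forcing $x=(1;1)$. The all-ones matrix is
a lift whose diagonal blocks have maximum rank, but it does not dominate the
lift $I$.
\end{remark}

\subsection{The Partition Tables}
Assume now that both optimal values are attained and equal. Give the primal block
$i$ the type $\mathrm{int}$ if $x^i$ is interior for some optimal $x$, the type
$0$ if $x^i=0$ for every optimal $x$, and the type $\mathrm{bd}$ otherwise. Assign
dual types in the same way. Since $(x^i)^Ts^i=0$ for optimal solutions, only six
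primal-dual pairs of types can occur. They define the classes of the SOCO optimal
partition:
\[
\begin{array}{cccccc}
\bar\Bc&\bar\Nc&\bar\Rc&\bar\Tc_1&\bar\Tc_2&\bar\Tc_3\\
(\mathrm{int},0)&(0,\mathrm{int})&(\mathrm{bd},\mathrm{bd})&(0,0)&
(\mathrm{bd},0)&(0,\mathrm{bd}).
\end{array}
\]
The SDO optimal partition consists of $\Bc=\range X$, $\Nc=\range S$, and
$\Tc=(\Bc+\Nc)^\perp$, where $X,S$ come from a maximally complementary solution.

\begin{corollary}
Let $(x,y,s)$ be maximally complementary, and let $J=\diag(1,-1,\dots,-1)$ in each
block. Then $\Bc$, $\Nc$, and $\Tc$ are the products over $i$ of the subspaces in
Table~\ref{tab:partition}.
\end{corollary}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|ccc|ccc|}
\hline
&\multicolumn{3}{c|}{Dual side}&\multicolumn{3}{c|}{Primal side}\\
Class of $i$&$\Bc$&$\Nc$&$\Tc$&$\Bc$&$\Nc$&$\Tc$\\ \hline
$\bar\Bc$&$\R^{n_i}$&$0$&$0$&$\R^{n_i}$&$0$&$0$\\
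$\bar\Nc$&$0$&$\R^{n_i}$&$0$&$0$&$\R^{n_i}$&$0$\\
$\bar\Rc$&$\R x^i$&$(x^i)^\perp$&$0$&$(s^i)^\perp$&$\R s^i$&$0$\\
$\bar\Tc_1$&$0$&$0$&$\R^{n_i}$&$0$&$0$&$\R^{n_i}$\\
$\bar\Tc_2$&$\R x^i$&$0$&$(x^i)^\perp$&$(Jx^i)^\perp$&$0$&$\R Jx^i$\\
$\bar\Tc_3$&$0$&$(Js^i)^\perp$&$\R Js^i$&$0$&$\R s^i$&$(s^i)^\perp$\\ \hline
\end{tabular}
\medskip
\caption{Contribution of cone $i$ to the SDO optimal partition; compare
\cite[Tables 1, 2]{SMT}.}
\label{tab:partition}
\end{table}

\begin{proof}
Since $x$ dominates every optimal $x'$, the block $x^i$ is interior whenever
$(x')^i$ is, and nonzero whenever $(x')^i$ is. The same holds for $s$, so the
types can be read from $x$ and $s$. Apply Theorem~\ref{th:max} with the lift
$\Lambda$. On the dual side it gives $\Bc=V(x)$ and $\Nc=\range\Arw(s)$. By
\eqref{eq:eig}, the kernel of $\Arw(s^i)$ is $0$, $\R Js^i$, or $\R^{n_i}$
according as $s^i$ is an interior point, a nonzero boundary point, or zero. For
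$i\in\bar\Rc$, this kernel is $\R x^i$, because $\Arw(s^i)x^i=0$. This gives the
left half of the table. Exchanging $x$ with $s$, and $\Bc$ with $\Nc$, gives the
right half.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The correspondence between a SOCO problem and its two SDO representations reduces
to Theorem~\ref{th:lift}. The vectors that have lifts are exactly the points
$z\in\Lc$, every lift of $z$ has its range in $V(z)$, and the rational matrix
$\Lambda(z)$ has exactly that range. Admissibility then follows by substitution.
Maximal complementarity follows by completing a small multiple of any optimal
matrix to a lift of the given solution.

\appendix

\section{Proofs of Theorem~\ref{th:dual} and Corollary~\ref{cor:opt}}
\label{app:dual}

\begin{proof}[Proof of Theorem~\ref{th:dual}]
By \eqref{eq:adj}, $\Tr(A_jX)=a_j^T\Phi(X)$ and $\Tr(CX)=c^T\Phi(X)$. Together
with Theorem~\ref{th:lift}(b), this shows that $X$ is feasible exactly when it is
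a lift of a feasible $x$, and that the objective values agree. Every feasible $x$
has the lift $\Lambda(x)$.

The dual equation reads $S=\Arw(c-A^Ty)$. By \eqref{eq:arw}, the injective map
$(y,s)\mapsto(y,\Arw(s))$ therefore carries one dual feasible set onto the other.
It leaves $b^Ty$ unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Corresponding problems take the same set of objective values, which gives the
claims about optimality. Identity \eqref{eq:adj} gives $\Tr(XS)=x^Ts$, so by
\eqref{eq:trace} we have $XS=0$ exactly when $x^Ts=0$. If $x\circ s=0$, summing
the first entries of its blocks gives $x^Ts=0$. Conversely, $x^Ts=0$ gives
$\Arw(s)\Lambda(x)=0$. Since $x\in V(x)=\range\Lambda(x)$, it follows that
$x\circ s=0$.
\end{proof}

\section{Proof of Theorem~\ref{th:primal}}\label{app:primal}

\begin{proof}
The equations $\Tr(E_kX)=0$ say that $X=\Arw(x)$ for a unique $x$. For such $X$,
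\eqref{eq:adj} and \eqref{eq:data} give $\Tr(A_jX)=a_j^Tx$ and $\Tr(CX)=c^Tx$. By
\eqref{eq:arw}, $\Arw$ is thus a bijection between the primal feasible sets that
preserves the objective value.

The $E_k$ form a basis of $\ker\Phi$. Hence, for given $(y,S)$, the dual equation
in \eqref{eq:sdoP} has a solution $w$, necessarily unique, exactly when
\[
 0=\Phi\Big(C-\sum_jy_jA_j-S\Big)=c-A^Ty-\Phi(S).
\]
By Theorem~\ref{th:lift}(b), $(y,S)$ therefore extends to a feasible solution
exactly when $S$ is a lift of some $s$ with $(y,s)$ feasible. Every such $s$ has
the lift $\Lambda(s)$, and $b^Ty$ is unchanged. For any lift $S$ of $s$, the
matrix $\Arw(W^{-1}s)-S$ lies in $\ker\Phi$, which defines the $w$ of the
statement. This $w$ solves the dual equation, because
$C-\sum_jy_jA_j=\Arw(W^{-1}s)$.

Finally, the proof of Corollary~\ref{cor:opt} applies with $x$ and $s$ exchanged.
\end{proof}

\end{document}
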